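# Dimension Bounds for Exact Predictor-Based Computation of Controlled Invariant Sets for Nonlinear Systems with Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system with $n$ states, additive disturbances and input delay $\tau$, Liu, Yang and Ozay obtain the maximal robust controlled invariant set from an auxiliary system of dimension $n$. We determine how far this reduction extends among analytic, invertible discrete-time systems whose linearization at an equilibrium is controllable. Let $k(\tau)$ be the least dimension such that, for every choice of polytopic constraints, some continuous function of the state and the pending inputs has closed dynamics and determines the maximal set. We attach an index $\nu$ to the system and prove that, with $m$ inputs,
$$n+(\tau-\nu)_+\le k(\tau)\le n+m(\tau-\nu)_+ .$$
For one input this is an exact formula. The index is either infinite or at most $2n$, and $2n$ is attained. Hence either dimension $n$ suffices for every delay, or $k(\tau)\ge\tau-n$. Within this class, if an additive disturbance acts on every state, the first case occurs only for $x^+=Ax+b(u)+d$. Linear systems with time-varying uncertainty in $A$ or $B$ always fall in the second case. A preview of $p<\tau$ steps replaces $\tau$ by $\tau-p$ in both bounds.

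## I. Introduction

A safety supervisor is least restrictive when it is built from the maximal robust controlled invariant set (RCIS). If the input is delayed by $\tau$ steps, this set lives in a space that contains the state and all pending inputs, so its dimension is $n+m\tau$. Liu, Yang and Ozay [1] showed that linear systems with additive disturbances avoid this growth. The predicted state obeys delay-free dynamics of dimension $n$, and the maximal RCIS can be recovered exactly from those dynamics.

The applications that motivate this result are only approximately linear. The lane-keeping model in [1], for instance, is a linearization with known parameters. The predicted state still makes sense when a nonlinearity is restored or a gain is uncertain. One might hope that it still gives an exact reduction, perhaps after a few variables describing the prediction error are added. We show that, for a broad class of systems, a bounded number of extra variables never suffices. Either the predicted state is enough for every delay, or the required dimension grows linearly with $\tau$.

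Predictor-based reduction is classical for linear systems [2], and nonlinear predictors are developed in [3]. Liu and Ozay [4, Theorem 2] extend the construction of [1] to nonlinear systems without disturbance. For uncertain systems, [5] studies robust stabilization by predictor feedback, while [6], [7] combine predictors with barrier functions and bounds on the prediction error. These robust designs give sufficient conditions and do not address maximality. Complexity lower bounds are known for games on finite graphs under delayed control [8]. We know of no earlier characterization of the disturbed nonlinear systems that admit an exact reduction of delay-independent dimension.

Several of our tools have precedents. Error propagation that is independent of the trajectory is the idea behind the group-affine systems of [9]. Transporting vector fields along invertible discrete-time dynamics follows [10]. Bisimulation as a notion of exact model reduction is studied in [11]. Applying the Borsuk–Ulam theorem to continuous encodings is standard in approximation theory [12].

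We prove the following results. All but the first assume analytic, invertible dynamics with a controllable linearization (Assumption 1).

- We define a commutation index $\nu$ and construct an exact reduction of dimension $n+m(\tau-\nu)_+$. The case $\nu=\infty$ contains [1, Theorem 1] (Section III).
- We show that, for suitable polytopic constraints, every exact reduction has dimension at least $n+(\tau-\nu)_+$, and that a finite index is at most $2n$. For $\tau>\nu$, the same bound holds without auxiliary dynamics if the reduction must serve all safe sets, including nonconvex ones, for a suitable two-point disturbance set (Section IV).
- We extend both bounds to previewed disturbances (Section V) and work out three examples (Section VI).

**Notation:** We write $a_+=\max(a,0)$ and $u_{i:j}=(u_i,\dots,u_j)$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $e_i$ is a standard basis vector. An *$N$-ball* is a closed Euclidean ball in an affine subspace of dimension $N$. By the Borsuk–Ulam theorem, a continuous map from an $N$-ball to $\mathbb R^k$ with $k<N$ takes the same value at two antipodal boundary points. Analytic means real analytic. A nonzero analytic function on a connected open set is nonzero on a dense open subset.

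## II. Preliminaries and Problem Statement

### A. Invariance under Input Delay

Consider
$$\Sigma_{delay}:\quad x(t+1)=f\big(x(t),u(t-\tau),d(t)\big),\qquad \tau\ge1 .$$
Here $f:\mathbb R^n\times\mathcal U\times\mathcal D\to\mathbb R^n$ is continuous, and $\mathcal U\subseteq\mathbb R^m$, $\mathcal D\subseteq\mathbb R^l$ are open convex sets containing the origin. We write $f_{u,d}=f(\cdot,u,d)$ and $f_u=f_{u,0}$. For an input word $w=u_{1:j}$, let $f_w=f_{u_j}\circ\dots\circ f_{u_1}$.

The constraints are a safe set $X\subseteq\mathbb R^n$, an input set $U\subseteq\mathcal U$ and a disturbance set $D\subseteq\mathcal D$, all nonempty. The augmented state $z=(x,u_{1:\tau})$ evolves by
$$\Sigma_{aug}:\quad z^+=f_{aug}(z,u,d)=\big(f_{u_1,d}(x),\,u_{2:\tau},\,u\big),$$
and its safe set is $S=X\times U^\tau$. For a trajectory starting at $z$, *step $j$* is the transition $x(j)=f_{u_j,d_j}(x(j-1))$. The states $x(0),\dots,x(\tau)$ depend only on $z$ and the disturbances.

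A subset of $S$ is *controlled invariant* if each of its points has an input in $U$ that keeps the successor in the subset for all $d\in D$. The union $C$ of all such subsets is the maximal RCIS. An input $u\in U$ is *admissible* at $z\in C$ if $f_{aug}(z,u,D)\subseteq C$. For $1\le j\le\tau+1$, define
$$P_j=\{z\in S\mid x(0),\dots,x(j-1)\in X\text{ for all disturbances}\}.$$
These sets need no fixed-point computation, and $C\subseteq P_{\tau+1}\subseteq P_\tau$.

### B. Problem Statement

**Definition 1.** An *exact reduction of dimension $k$* for $(X,U,D)$ is a continuous map $\varphi:\mathbb R^n\times U^\tau\to\mathbb R^k$ with two properties.

- **(R1)** There is a set $\widehat C\subseteq\mathbb R^k$ with $C=P_\tau\cap\varphi^{-1}(\widehat C)$.
- **(R2)** There is a set-valued map $G$ with $\varphi(f_{aug}(z,u,D))=G(\varphi(z),u)$ for all $z\in C$ and $u\in U$.

Property (R2) says that $\varphi(z)$ is the state of an auxiliary system. The predictor of [1] has both properties, but the definition allows much more. The map $\varphi$ may depend on $X$, $U$ and $D$, no regularity is required of $G$ or $\widehat C$, and the auxiliary system may parametrize its disturbance in any way. Some condition beyond (R1) is needed, since the distance to $C$ satisfies (R1) with $k=1$ whenever $C$ is closed. Section IV-C considers an alternative to (R2).

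**Problem 1.** Find the least number $k(\tau)$ such that an exact reduction of dimension $k(\tau)$ exists for all polytopes $X$, $U$, $D$.

Our lower bounds use the following hypothesis.

**Assumption 1.** The map $f$ is analytic, each $f_{u,d}$ is a diffeomorphism of $\mathbb R^n$, and $f(0,0,0)=0$. The pair $A=\partial_xf(0,0,0)$, $B=\partial_uf(0,0,0)$ is controllable.

## III. State Prediction and the Commutation Index

In the system $x^+=Ax+Bu+Fd$, a disturbance displaces the state by $Fd$. After $j$ further steps the displacement is $A^jFd$, whatever inputs were applied. We ask for how many steps a nonlinear system behaves in this way.

**Definition 2.** The *commutation index* $\nu\in\{0,1,\dots,\infty\}$ is the supremum of the integers $\mu\ge0$ for which there are maps $T_{j,d}:\mathbb R^n\to\mathbb R^n$, $0\le j<\mu$, such that, for all $u\in\mathcal U$ and $d\in\mathcal D$,
$$f_{u,d}=T_{0,d}\circ f_u,\qquad f_u\circ T_{j-1,d}=T_{j,d}\circ f_u\quad(1\le j<\mu).\tag{1}$$
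For $\mu=0$ nothing is required.

The linear system has $\nu=\infty$, with $T_{j,d}(x)=x+A^jFd$. So does every cascade
$$\xi^+=g(\xi,u),\qquad \zeta^+=A\zeta+h(\xi,u)+Fd,$$
with $T_{j,d}(\xi,\zeta)=(\xi,\zeta+A^jFd)$.

For an integer $1\le\mu\le\nu$, induction on (1) gives
$$f_{u_\mu,d_\mu}\circ\dots\circ f_{u_1,d_1}=\Theta_{d_{1:\mu}}\circ f_{u_{1:\mu}},\qquad \Theta_{d_{1:\mu}}=T_{0,d_\mu}\circ T_{1,d_{\mu-1}}\circ\dots\circ T_{\mu-1,d_1}.\tag{2}$$

Suppose $\nu\ge1$ and take $\mu=\min(\nu,\tau)$. We predict $\mu$ steps ahead and keep the remaining inputs:
$$\varphi(z)=(\widehat x,\,u_{\mu+1:\tau}),\qquad \widehat x=f_{u_{1:\mu}}(x).\tag{3}$$
Write $u_{\tau+1}$ for the new input. By (1), $\varphi(z)$ obeys
$$\Sigma_{aux}:\quad \widehat x^{\,+}=f_{u_{\mu+1}}\big(T_{\mu-1,d}(\widehat x)\big),\qquad u_j^+=u_{j+1}\quad(\mu<j\le\tau).$$
By (2), $x(\mu)\in X$ for all disturbances exactly when $\widehat x$ belongs to
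$$\widehat X=\{y\mid \Theta_{d_{1:\mu}}(y)\in X\text{ for all }d_{1:\mu}\in D^\mu\}.$$
Let $\widehat C$ be the maximal RCIS of $\Sigma_{aux}$ in $\widehat X\times U^{\tau-\mu}$.

**Theorem 1.** *If $\nu\ge1$, then for arbitrary $X$, $U$, $D$, the map (3) is an exact reduction, with $C=P_\mu\cap\varphi^{-1}(\widehat C)$. For every $\nu$, we have $k(\tau)\le n+m(\tau-\nu)_+$.*

*Proof.* Let $z\in P_\mu\cap\varphi^{-1}(\widehat C)$. Since $\widehat x\in\widehat X$, we have $z\in P_{\mu+1}$, so every successor of $z$ lies in $P_\mu$. An input that keeps $\Sigma_{aux}$ in $\widehat C$ therefore keeps $\Sigma_{aug}$ in $P_\mu\cap\varphi^{-1}(\widehat C)$. This set is thus contained in $C$.

Conversely, $C\subseteq P_{\mu+1}$ gives $\varphi(C)\subseteq\widehat X\times U^{\tau-\mu}$. An input admissible at $z\in C$ keeps the successors of $\varphi(z)$ in $\varphi(C)$. Hence $\varphi(C)$ is controlled invariant, and $\varphi(C)\subseteq\widehat C$. This proves the formula for $C$.

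Property (R1) follows from $C\subseteq P_\tau\subseteq P_\mu$, and $\Sigma_{aux}$ gives (R2). If $\nu=0$, the identity map attains the stated bound. ∎

## IV. Lower Bounds on the Dimension

Assumption 1 holds throughout this section. The maps $T_{j,d}$, $j<\nu$, are then unique, invertible and jointly analytic in $(x,d)$.

### A. States That No Reduction Can Merge

Call a symmetric relation $\sim$ on $C$ a *safety bisimulation* if, whenever $z\sim z'$ and $u$ is admissible at $z$:

- $u$ is admissible at $z'$;
- for each $d\in D$ there is $d'\in D$ with $f_{aug}(z,u,d)\sim f_{aug}(z',u,d')$.

For an exact reduction, the relation $\varphi(z)=\varphi(z')$ is a safety bisimulation. Indeed, all successors of $z\in C$ lie in $P_\tau$, so $u$ is admissible at $z$ exactly when $G(\varphi(z),u)\subseteq\widehat C$. The second condition follows from (R2).

We will find a ball of high dimension in which no two distinct points can be related. The first lemma chooses constraints under which the admissible inputs reveal the plant state.

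**Lemma 1.** *After a linear change of state coordinates, there are $\eta\ge\rho>0$, a box $U$ with $0$ in its interior, and a matrix $K$ such that, with $X=[-\eta,\eta]^n$,*
$$Ky\in U,\qquad \|f_{Ky}(y)\|\le\tfrac34\|y\|\qquad(y\in X).\tag{4}$$
*Moreover, whenever $0\in D\subseteq[-\rho,\rho]^l$:*

*(a) $C=P_{\tau+1}$.*

*(b) The states $(x,0,\dots,0)$ with $\|x\|\le\rho$ belong to $C$, and no safety bisimulation relates two distinct ones.*

*Proof.* Use the Brunovský form [13] and rescale the coordinates. This gives a matrix $K$ and an index set $I\ni n$ such that the range of $B$ is spanned by $\{e_i\}_{i\in I}$, and
$$((A+BK)x)_i=\begin{cases}0,&i\in I,\\ x_{i+1}/2,&i\notin I.\end{cases}$$
In particular, $(Ax)_i=x_{i+1}/2$ for $i\notin I$. For $i\in I$, choose $\bar u_i$ with $B\bar u_i=e_i$.

If $\xi\ne0$, then $A^{\tau+n}\xi$ has a nonzero entry, since $A$ is invertible. If $(A^j\xi)_i\neq0$ and $i\notin I$, then $(A^{j-1}\xi)_{i+1}\ne0$. At most $n-1$ such moves lead to an index in $I$. By compactness, there is $\gamma>0$ with
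$$\max_{i\in I,\ \tau<j\le\tau+n}|(A^j\xi)_i|\ge\gamma\|\xi\|\qquad\text{for all }\xi.\tag{5}$$

Let $U=[-\kappa\eta,\kappa\eta]^m$, where $\kappa\ge\|K\|$ and $\kappa\ge2\|\bar u_i\|$ for all $i\in I$. Choose $\eta$ so small that $U\subseteq\mathcal U$, $[-\eta,\eta]^l\subseteq\mathcal D$, (4) holds, and:

- (i) $\|f(0,s\bar u_i,0)-se_i\|\le\eta/4$ for $i\in I$ and $0\le s\le2\eta$.
- (ii) Every product of $j\le\tau+n$ Jacobians $\partial_xf$, evaluated in $X\times U\times[-\eta,\eta]^l$, is within $\gamma/2$ of $A^j$.

By uniform continuity, choose $\rho\le\eta$ so that, for disturbances of norm at most $\rho$:

- (iii) From any $z\in S$ and any new input in $U$, the disturbances move $x(\tau+1)$ by at most $\eta/4$ from its undisturbed value.
- (iv) Suppose $\|x(0)\|\le\rho$, $j\le\tau+n$, and the applied inputs are $j-1$ zeros followed by $s\bar u_i$, with $0\le s\le2\eta$. Then $x(t)\in X$ for $t<j$, and $\|x(j)-se_i\|\le\eta/2$.

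For (a), let $z\in P_{\tau+1}$. Since $0\in D$, the prediction $y=f_{u_{1:\tau}}(x)$ lies in $X$. By (4) and (iii), the input $Ky$ ensures $x(\tau+1)\in X$. Thus $P_{\tau+1}$ is controlled invariant, and it equals $C$.

The membership claim in (b) follows from (a) and (iv). Now let $z=(x,0,\dots,0)$ and $z'=(x',0,\dots,0)$ be distinct states as in (b), and put $\xi=x-x'$. By (5), after exchanging $z$ and $z'$ if necessary, $(A^j\xi)_i\ge\gamma\|\xi\|$ for some $i\in I$ and $\tau<j\le\tau+n$.

Issue $j-\tau-1$ zero inputs and then $s\bar u_i$. Let $\omega(s)$ and $\omega'(s)$ be the suprema of $x_i(j)$ over all disturbances, starting from $z$ and $z'$ respectively. Apply the mean value theorem and (ii) to each fixed disturbance sequence. This gives
$$\omega(s)\ge\omega'(s)+\gamma\|\xi\|/2 .$$
The function $\omega'$ is continuous, and (iv) gives $\omega'(0)<\eta<\omega'(2\eta)$. Choose $s$ with $\omega'(s)=\eta$.

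By (a) and (iv), this input word keeps every trajectory from $z'$ in $C$. It fails to do so from $z$, since $\omega(s)>\eta$. If $z\sim z'$ held, every state reached from $z$ along the word would be related to one reached from $z'$. Each successive input would then be admissible from $z$ as well, a contradiction. ∎

When $\nu<\infty$, define
$$H_{u,d}=\begin{cases}f_{u,d}\circ f_u^{-1},&\nu=0,\\ f_u\circ T_{\nu-1,d}\circ f_u^{-1},&\nu\ge1.\end{cases}$$
For some $v\in\mathcal D$, the map $H_{u,v}$ depends on $u$. Otherwise $T_{\nu,d}=H_{u,d}$ would extend (1). Fix such a $v$. Zeros of a nonzero analytic function of one variable are isolated, so
$$H_{u,\varepsilon v}\text{ depends on }u\text{ for all sufficiently small }\varepsilon>0.\tag{6}$$

The next lemma uses this dependence to recover pending inputs from $\tau+1$ possible values of $x(\tau)$.

**Lemma 2.** *Let $\nu<\tau$, and suppose $H_{u,\delta}$ depends on $u$. Fix $\sigma\in\{0,\delta\}^\tau$ and put $\bar\sigma_j=\delta-\sigma_j$. For $0\le j\le\tau$, let $Y_j(z)$ be the value of $x(\tau)$ under the disturbances $(\sigma_{1:j},\bar\sigma_{j+1:\tau})$. Then every nonempty open subset of $\mathbb R^n\times\mathcal U^\tau$ contains an $(n+\tau-\nu)$-ball on which $(Y_0,\dots,Y_\tau)$ is injective.*

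*Proof.* Let $1\le j\le\tau-\nu$ and $i=j+\nu$. Let $a_j(z)$ be the value of $x(i)$ under the disturbances $\sigma_{1:j-1}$, then $0$, then $\nu$ zeros. Define $b_j(z)$ in the same way, with $\delta$ at step $j$. By (1),
$$b_j(z)=H_{u_i,\delta}\big(a_j(z)\big).\tag{7}$$

The sequences defining $Y_{j-1}$ and $Y_j$ differ only at step $j$. Apply (2) to steps $j+1,\dots,i$. The two sequences give the states $\Theta(a_j)$ and $\Theta(b_j)$ at time $i$, in an order determined by $\sigma_j$. Here $\Theta=\Theta_{\bar\sigma_{j+1:i}}$ is invertible and independent of $z$, and it is the identity if $\nu=0$. Inverting steps $i+1,\dots,\tau$ shows that
$$Y_{j-1}(z),\ Y_j(z)\text{ and }u_{i+1:\tau}\text{ determine }a_j(z)\text{ and }b_j(z).\tag{8}$$

Choose a direction $\bar u\in\mathbb R^m$ such that $(\partial_uH_{u,\delta}(a))\bar u$ is a nonzero function of $(a,u)$. For fixed inputs, $x\mapsto a_j(z)$ is onto. Hence $z\mapsto(\partial_uH_{u_i,\delta}(a_j(z)))\bar u$ is a nonzero analytic function. Pick $z^*$ in the given open set at which it is nonzero for every $j$. Then, for all $a$ near $a_j(z^*)$, the map
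$$s\mapsto H_{u_i^*+s\bar u,\,\delta}(a)\tag{9}$$
is injective on a fixed interval around $0$, because one of its components is strictly monotone.

Consider the affine subspace in which $x$ is free, $u_{1:\nu}=u^*_{1:\nu}$, and $u_i\in u_i^*+\mathbb R\bar u$ for $i>\nu$. Let $Z$ be a sufficiently small ball around $z^*$ in this subspace. Suppose two points of $Z$ have the same values $Y_0,\dots,Y_\tau$. If they share $u_{i+1:\tau}$ for some $i>\nu$, then (8), (7) and the injectivity of (9) show that they share $u_i$. By descending induction from $i=\tau$, all their inputs agree. Inverting the $\tau$ steps that define $Y_0$ shows that their plant states agree too. ∎

A bisimulation may match one disturbance sequence with a different one, so it need not obviously preserve the $Y_j$. We choose $\sigma$ so that the $Y_j$ are extreme points of reachable sets, which are preserved.

**Proposition 1.** *Let $X$ and $U$ be as in Lemma 1. For every neighborhood $\mathcal N$ of the origin in $\mathbb R^{n+m\tau}$, there are a segment $D\ni0$, possibly a single point, and an $(n+(\tau-\nu)_+)$-ball $Z\subseteq\mathcal N\cap C$ such that no safety bisimulation relates two distinct points of $Z$.*

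*Proof.* If $\tau\le\nu$, take $D=\{0\}$ and use Lemma 1(b). Now let $\nu<\tau$. We take $D=\{sv\mid0\le s\le\varepsilon\}$ and $\delta=\varepsilon v$, with $\varepsilon$ chosen below.

First, we find a linear functional of $x(\tau)$ that is monotone in each disturbance. By (6), $f(x,u,sv)$ depends on $s$. Hence
$$\partial_sf(x,u,sv)=s^qh(x,u,s)$$
for an integer $q\ge0$ and an analytic $h$ with $h(\cdot,\cdot,0)\not\equiv0$. With $d_j=s_jv$,
$$\frac{\partial x(\tau)}{\partial s_j}=s_j^q\,J_j\,h\big(x(j-1),u_j,s_j\big),$$
where $J_j$ is an invertible product of Jacobians. At $s_1=\dots=s_\tau=0$, each vector $J_jh$ is a nonzero analytic function of $z$. We can therefore choose $z^\circ$ arbitrarily close to the origin at which all $\tau$ vectors are nonzero. Choose a linear functional $\lambda$ that vanishes on none of them.

For a small open neighborhood $\mathcal B$ of $z^\circ$ and small $\varepsilon$, the function $\lambda(x(\tau))$ is then strictly monotone in each $s_j\in[0,\varepsilon]$. The direction of monotonicity is independent of $z\in\mathcal B$ and of the other disturbances. Consequently, a single sequence $\sigma\in\{0,\delta\}^\tau$ is its unique maximizer for all $z\in\mathcal B$. After any prefix of length $j$, its unique minimizing continuation is $\bar\sigma_{j+1:\tau}$.

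We take $z^\circ$, $\mathcal B$ and $\varepsilon$ small enough that (6) applies, $\|\delta\|\le\rho$, $\mathcal B\subseteq\mathcal N\cap S$, and zero new inputs give $\|x(t)\|\le\rho$ for $t\le2\tau$. By Lemma 1(a), $\mathcal B\subseteq C$, and the input $0$ is admissible for $\tau$ steps.

Next, let $z,z'\in\mathcal B$ with $z\sim z'$, and issue zero inputs. Let $R(z,d_{1:j})$ be the set of possible values of $x(\tau)$ after the prefix $d_{1:j}$. Each prefix $d_{1:j}$ from $z$ is matched by a prefix $d'_{1:j}$ from $z'$ that leads to a related state. For matched prefixes,
$$R(z,d_{1:j})=R(z',d'_{1:j}).\tag{10}$$
Indeed, any continuation on either side can be matched up to time $\tau$. The resulting related states have the form $(x,0,\dots,0)$ with $\|x\|\le\rho$, so they coincide by Lemma 1(b).

For $j=0$, (10) shows that the maximum of $\lambda(x(\tau))$ is the same from $z$ and $z'$. Now take $d_{1:j}=\sigma_{1:j}$. The set in (10) contains a point attaining this maximum, so uniqueness of the maximizer forces $d'_{1:j}=\sigma_{1:j}$. The unique minimizer of $\lambda$ on this set is then both $Y_j(z)$ and $Y_j(z')$. Thus $Y_j(z)=Y_j(z')$ for all $j$, and Lemma 2 provides the required ball in $\mathcal B$. ∎

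**Theorem 2.** *Under Assumption 1, for every $\tau\ge1$,*
$$n+(\tau-\nu)_+\le k(\tau)\le n+m(\tau-\nu)_+ .$$
*In particular, $k(\tau)=n+(\tau-\nu)_+$ when $m=1$.*

*Proof.* The upper bound is Theorem 1. For the polytopes in Proposition 1, every exact reduction is continuous and injective on $Z$. The Borsuk–Ulam theorem gives the lower bound. ∎

### B. Possible Values of the Index

Theorem 2 would say little about moderate delays if $\nu$ could be finite but very large. This cannot happen.

**Proposition 2.** *Under Assumption 1, either $\nu\le2n$ or $\nu=\infty$.*

*Proof.* Let $\mathcal V_i$ be the space of analytic vector fields $V$ on $\mathbb R^n$ such that, for each $j\le i$, the push-forward $(f_w)_*V$ is the same for all $w\in\mathcal U^j$. These spaces decrease with $i$ and satisfy
$$\mathcal V_{i+1}=\{V\in\mathcal V_1\mid (f_0)_*V\in\mathcal V_i\}.$$
Hence the sequence is constant from the first time two consecutive terms agree.

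Suppose $V\in\mathcal V_n$ and $V(0)=0$. The common field $(f_w)_*V$, $w\in\mathcal U^n$, vanishes at every point $f_w(0)$. By controllability, $w\mapsto f_w(0)$ has a surjective derivative at $w=0$, so these points cover a neighborhood of the origin. Analyticity gives $V=0$. Therefore $\dim\mathcal V_n\le n$, and $\mathcal V_j=\mathcal V_{2n}$ for all $j\ge2n$.

Assume $\nu>2n$ and fix $d\in\mathcal D$. For $s\in[0,1]$, put
$$V_s=(\partial_sT_{0,sd})\circ T_{0,sd}^{-1}.$$
For any word $w$, the family $f_w\circ T_{0,sd}\circ f_w^{-1}$ starts at the identity and is the flow of the time-varying field $(f_w)_*V_s$. If $w$ has length $j\le2n$, this family equals $T_{j,sd}$. Hence $V_s\in\mathcal V_{2n}$, and so $V_s\in\mathcal V_j$ for every $j$.

By uniqueness of solutions of differential equations, $f_w\circ T_{0,d}\circ f_w^{-1}$ depends on $w$ only through its length. These maps satisfy (1) for all $j$, so $\nu=\infty$. ∎

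**Corollary 1.** *Under Assumption 1, either $k(\tau)=n$ for all $\tau$, or $k(\tau)\ge\tau-n$ for all $\tau$.*

For two standard model classes, the alternative can be read off from the equations.

**Corollary 2.** *Let Assumption 1 hold.*

*(a) Suppose $f=g(x,u)+d$ with $l=n$. If $g(x,u)=Ax+b(u)$, then $k(\tau)=n$. Otherwise $k(\tau)\ge\tau-1$.*

*(b) Suppose $f=A(d)x+B(d)u+c(d)$. If $A(\cdot)$ and $B(\cdot)$ are constant, then $k(\tau)=n$. Otherwise $k(\tau)\ge\tau$.*

*Proof.* In both positive cases, (1) holds for all $j$ with translations $T_{j,d}$. By Theorem 2, it suffices to show that $\nu\ge n+2$ in (a), and $\nu\ge n+1$ in (b), force the positive case.

(a) For a word $w$ of length $j\le n+1$, we have $f_w(x+d)=T_{j,d}(f_w(x))$. Differentiating at $d=0$ gives $\partial_xf_w(x)=M_j(f_w(x))$, where $M_j$ is analytic, invertible and independent of $w$. For words $w$ of length $n$, the chain rule gives
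$$M_{n+1}(f_w(y))=M_n(f_w(y))\,M_1(y).$$
Thus $M_1(y)=M_n(0)^{-1}M_{n+1}(0)$ whenever $y$ can be steered to $0$ in $n$ steps. By controllability and the implicit function theorem, such points cover a neighborhood of $0$. Hence $M_1$ is constant, and $\partial_xg\equiv A$.

(b) Put $E=A(d)A^{-1}$. Setting $u=0$ in (1) shows that $T_{j,d}$ is affine with linear part $A^jEA^{-j}$. Comparing the terms in $u$ gives
$$B(d)=EB,\qquad (E-I)A^{-j}B=0\quad(1\le j\le n).$$
By controllability, $E=I$. Hence $A(d)=A$ and $B(d)=B$. ∎

### C. Reductions without Auxiliary Dynamics

The map (3), like the predictor of [1], does not depend on the safe set. One could require this property in place of (R2). If nonconvex safe sets and finite disturbance sets are allowed, the lower bound is unchanged, and it holds with a margin that is uniform over all maps $\varphi$.

**Theorem 3.** *Let Assumption 1 hold and let $\nu<\tau$. Let $X_0$ and $U$ be the boxes of Lemma 1. There are $D=\{0,\delta\}$ and $c>0$ with the following property. For every continuous $\varphi:\mathbb R^n\times U^\tau\to\mathbb R^k$ with $k<n+\tau-\nu$, there are states $z,z'$ with $\varphi(z)=\varphi(z')$ and an open box $O$ of radius $c$ such that, for $X=X_0\setminus O$:*

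- *from $z$, a controller keeps the state in $X$, at distance at least $c$ from $O$, forever;*
- *$z'\in P_\tau$, but a disturbance sequence drives $x(\tau)$ from $z'$ to the center of $O$.*

*In particular, $\varphi$ violates (R1) for this safe set.*

*Proof.* Since $B\ne0$, there is $u^\circ$ in the interior of $U$ with $r=\|f(0,u^\circ,0)\|\in(0,\eta/2)$. Choose a small open neighborhood $\mathcal B\subseteq X_0\times U^\tau$ of $(0,\dots,0,u^\circ)$ and a small $\delta=\varepsilon v$ as in (6). We can arrange that, from $\mathcal B$ and for all disturbances,
$$\|x(t)\|\le\tfrac78r\quad(t<\tau),\qquad \tfrac{15}{16}r\le\|x(\tau)\|\le\tfrac98r .$$
We can also arrange that (iii) in the proof of Lemma 1 holds with $r/32$ in place of $\eta/4$. Since $\frac34\cdot\frac98+\frac1{32}=\frac78$, induction using (4) shows that the feedback $u=Kf_{u_{1:\tau}}(x)$ keeps $\|x(t)\|\le\frac78r$ for all $t>\tau$.

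For $d\in D^\tau$, let $W_d(z)$ be the resulting value of $x(\tau)$. These are finitely many analytic functions. Choose a point of $\mathcal B$ at which any two of them that are not identical take different values. Shrink $\mathcal B$ around this point so that, for some $c_1>0$,
$$\|W_d(z')-W_{d'}(z)\|\ge c_1\qquad(z,z'\in\mathcal B,\ W_d\not\equiv W_{d'}).$$
Lemma 2 gives an $(n+\tau-\nu)$-ball $Z\subseteq\mathcal B$ on which $(W_d)_d$ is injective. By compactness, there is $c_2>0$ such that antipodal boundary points of $Z$ satisfy $\max_d\|W_d(z)-W_d(z')\|\ge c_2$. Put $c=\min(c_1/2,c_2/2,r/32)$.

Given $\varphi$, the Borsuk–Ulam theorem supplies antipodal points $z,z'$ with $\varphi(z)=\varphi(z')$. Choose $d$ attaining the maximum above, and center $O$ at $W_d(z')$. This center is at distance at least $2c$ from every $W_{d'}(z)$ and from the box $\|x\|\le\frac78r$. Both claims follow. ∎

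## V. Extension to Previewed Disturbances

Suppose now that the whole disturbance is previewed $p$ steps ahead, with $1\le p<\tau$. The augmented state is $\zeta=(x,u_{1:\tau},d_{1:p})$, and its safe set is $X\times U^\tau\times D^p$. Define the maximal RCIS $C^{prev}$, the set $P_\tau^{prev}$ and exact reductions as in Section II. Let $k(\tau,p)$ be the corresponding least dimension.

The first $p$ steps are determined by $\zeta$, so we may put
$$\pi(\zeta)=(x(p),u_{p+1:\tau}).$$
This variable obeys the augmented dynamics with delay $\tau-p$ and no preview. Let $C'$ and $P'_{\tau-p}$ denote the sets for that system. Let $Q$ be the set of $\zeta\in X\times U^\tau\times D^p$ with $x(0),\dots,x(p-1)\in X$. Then
$$C^{prev}=Q\cap\pi^{-1}(C'),\qquad P^{prev}_\tau=Q\cap\pi^{-1}(P'_{\tau-p}).\tag{11}$$
The second identity follows from the definitions. For the first, $Q\cap\pi^{-1}(C')$ is controlled invariant, because $\pi(\zeta)\in C'$ implies $x(p)\in X$. Conversely, $C^{prev}\subseteq Q$, and $\pi(C^{prev})$ is controlled invariant in $X\times U^{\tau-p}$.

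**Theorem 4.** *Under Assumption 1, for $1\le p<\tau$,*
$$n+(\tau-p-\nu)_+\le k(\tau,p)\le n+m(\tau-p-\nu)_+ .$$

*Proof.* If $\varphi$ is an exact reduction for delay $\tau-p$, then $\varphi\circ\pi$ is one for the preview system, by (11). This gives the upper bound.

For the lower bound, apply Proposition 1 with delay $\tau-p$. Choose $\mathcal N$ so small that $f_0^{-j}(x)\in X$ on $\mathcal N$ for all $0\le j\le p$. Define
$$\iota(x,u_{1:\tau-p})=\big(f_0^{-p}(x),\ (0,\dots,0,u_{1:\tau-p}),\ (0,\dots,0)\big).$$
Then $\pi\circ\iota$ is the identity, and $\iota(Z)\subseteq C^{prev}$ by (11).

Let $\psi$ be an exact reduction of the preview system. Relate $\pi(\zeta)$ to $\pi(\zeta')$ whenever $\zeta,\zeta'\in C^{prev}$ and $\psi(\zeta)=\psi(\zeta')$. By (11), $\zeta$ and $\pi(\zeta)$ have the same admissible inputs. Since $\pi$ also carries successors to successors, this relation is a safety bisimulation on $C'$. Hence $\psi\circ\iota$ is injective on $Z$, and the Borsuk–Ulam theorem gives the bound. ∎

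For a single input, each step of preview thus removes exactly one dimension until $n$ is reached.

## VI. Examples

### A. Uncertain Actuator Gain

The polytopes in Proposition 1 may shrink as $\tau$ grows. The following example needs full dimension with constraints that do not depend on $\tau$. Fix any $0<\delta\le1$ and let
$$x(t+1)=\tfrac12x(t)+(1+d(t))\,u(t-\tau),$$
with $X=[-1,1]$, $U=[-2,2]$ and $D=[0,\delta]$.

The zero input preserves $X$, so $C=P_{\tau+1}$. At $(x,0,\dots,0)$ with $x\in X$, the largest admissible input is $(1-2^{-\tau-1}x)/(1+\delta)$, which determines $x$. Both conclusions of Lemma 1 therefore hold, with $\rho=1$.

The open set $|x|<1$, $0<u_j<1/4$ lies in $C$. On it, $x(\tau)$ is strictly increasing in every $d_j$. The argument following (10), with $\sigma=(\delta,\dots,\delta)$, shows that related states in this set have the same $Y_j$. Since
$$Y_j-Y_{j-1}=2^{j-\tau}\delta\,u_j,$$
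they have the same inputs, and hence the same $x$.

Every exact reduction thus has dimension at least $\tau+1$, which is the dimension of $\Sigma_{aug}$. With $\delta=0$, dimension one suffices.

### B. Kinematic Lane Keeping

Let $y$ be the lateral offset, $\theta$ the heading error and $h>0$ the distance traveled per step. Consider
$$y^+=y+h\sin\theta+d_y,\qquad \theta^+=\theta+u(t-\tau)+d_\theta .$$
Here $d_y$ models lateral drift and $d_\theta$ models road curvature. Assumption 1 holds.

With $d_y$ alone, this is a cascade as in Section III. Hence $k(\tau)=2$ for every delay, despite the nonlinearity.

With $d_\theta$ alone, $T_{0,d}$ adds $d$ to $\theta$. A map $T_{1,d}$ would express $y+h\sin(\theta+d)$ as a function of $(y+h\sin\theta,\theta+u)$. This would make $\sin(\theta+d)-\sin\theta$ constant in $\theta$, which fails for small $d\ne0$. Therefore $\nu=1$, and
$$k(\tau)=\tau+1,\qquad k(\tau,p)=\tau-p+1\quad(1\le p<\tau).$$
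For the values $\tau=10$ and $p=8$ used in [1], preview lowers the required dimension of this model from $11$ to $3$.

### C. The Largest Finite Index

Let $g(s)=s+s^3$, and consider
$$x_i^+=x_{i+1}\quad(i<n),\qquad x_n^+=g\big(x_1+u(t-\tau)\big)+d .$$
Assumption 1 holds. For $j<n$, the map $T_{j,d}$ adds $d$ to $x_{n-j}$. For $n\le j<2n$, it applies $\beta_d(s)=g(g^{-1}(s)+d)$ to $x_{2n-j}$.

A map $T_{2n,d}$ would require $\beta_d(x_1)+u$ to be a function of $x_1+u$. Then $\beta_d(s)-s$ would be constant, and so would $g(s+d)-g(s)$. This fails for $d\neq0$. Thus $\nu=2n$ and $k(\tau)=\max(n,\tau-n)$, so Proposition 2 and Corollary 1 are sharp for every $n$.

## VII. Conclusions

Among analytic, invertible systems with a controllable linearization, an exact reduction of delay-independent dimension exists for all polytopic constraints precisely when the commutation relations (1) hold at every order. The predicted state then suffices, as it does in [1]. Every other system in this class needs dimension at least $\tau-n$ for some polytopic constraints, and for a single input the least dimension is exactly $n+(\tau-\nu)_+$.

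These bounds concern dimension in the worst case over the constraints. They do not bound running time, and they do not rule out useful conservative reductions. For several inputs, the upper and lower growth rates differ by a factor of $m$. The lower bound for noninvertible dynamics also remains open.

## References

[1] Z. Liu, L. Yang and N. Ozay, "Scalable computation of controlled invariant sets for discrete-time linear systems with input delays," arXiv:2003.04953, 2020.

[2] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, no. 4, 1982.

[3] M. Krstic, *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*. Birkhäuser, 2009.

[4] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[5] I. Karafyllis and M. Krstic, "Robust predictor feedback for discrete-time systems with input delays," arXiv:1212.0767, 2012.

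[6] T. G. Molnar, A. K. Kiss, A. D. Ames and G. Orosz, "Safety-critical control with input delay in dynamic environment," arXiv:2112.08445, 2021.

[7] A. K. Kiss, E. Das, T. G. Molnar and A. D. Ames, "Integral control barrier functions with input delay: Prediction, feasibility, and robustness," arXiv:2603.24566, 2026.

[8] M. Fränzle, P. Kröger, S. Winter and M. Zimmermann, "On the existence of reactive strategies resilient to delay," arXiv:2305.19985, 2023.

[9] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Autom. Control*, vol. 62, no. 4, 2017.

[10] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: A Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, no. 1, 1990.

[11] A. J. van der Schaft, "Equivalence of dynamical systems by bisimulation," *IEEE Trans. Autom. Control*, vol. 49, no. 12, 2004.

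[12] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[13] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, no. 3, 1970.
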